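# THE MEDIAN OF X + Y BY HALVING AND MERGING

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Jefferson, Shamos and Tarjan that the median, or any other order statistic, of the pairwise sums of two lists of N real numbers can be found in O(N log N) worst-case time, when additions and comparisons have unit cost. The algorithm deletes every other element of one list, calls itself once with the two lists interchanged, and corrects the answer by a short merge. It is deterministic, uses linear space, and permits ties. It needs no linear-time selection routine, only binary search and an ordinary heap.

## 1. Introduction

Several robust statistics are defined by ordering all pairs of observations. The location estimator of [Hodges (63)], for example, is the median of the pairwise averages of a sample. The definition involves $N^2$ quantities, but only N numbers are given and only one is wanted. The central algorithmic result of [Shamos (76), Theorem 3.4], credited there to Jefferson, Shamos and Tarjan, is that such a median can be found in O(N log N) time. Their proof discards a constant fraction of the candidates in each round, using a pivot obtained by linear-time weighted selection. That routine depends in turn on the median algorithm of [Blum (73)].

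How much of this machinery is necessary? The later deterministic proofs known to us either retain linear-time selection or trap the answer between two bounds and control the number of candidates between them. We will do neither. One recursive call supplies a value that is never too large and is only slightly too small in rank, and a merge covers the remaining distance. The only combinatorial fact required is that $\lfloor p/2 \rfloor$ of the integers $1,\ldots,p$ are even.

Section two recalls merging. Section three proves the theorem, compares the proof with its predecessors, and adds the known matching lower bound for linear decision trees. Section four gives the statistical consequences.

As in [Shamos (76)], we work on a random-access machine that stores one real number per location and performs arithmetic and comparisons at unit cost.

## 2. Order Statistics and Merging

All collections are multisets, and elements are counted with multiplicity. A number t is the kth smallest element of S exactly when

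$$\#\{s \in S \mid s < t\} \;<\; k \;\le\; \#\{s \in S \mid s \le t\}. \tag{2.1}$$

We take the median to be the case $k = \lceil |S|/2 \rceil$. (Averaging the two middle elements of a collection of even size merely calls for a second selection.) Besides sorting and binary search, we use only the familiar multiway merge.

**Theorem 2.1** *Suppose that m sorted lists contain at least d entries in all, and that any entry can be obtained in constant time. Then the dth smallest entry can be found in O((m+d) log(m+1)) time and O(m) space.*

Proof: Place the first entry of each nonempty list in a binary heap [Williams (64)]. Remove the minimum d times, each time inserting its successor in its own list, if it has one. The heap always holds the least remaining entry of every unexhausted list, so the entries come out in ascending order. There are at most m + 2d operations on a heap of size at most m. □

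## 3. Selection in X + Y

For lists $X = (x_1,\ldots,x_m)$ and $Y = (y_1,\ldots,y_n)$, let X + Y be the multiset of the mn sums $x_i + y_j$. We picture it as a matrix whose ith row is $x_i + Y$. The matrix is never stored, since any entry can be computed by one addition.

**Theorem 3.1** (Jefferson, Shamos, Tarjan) *Let X and Y be lists of at most N real numbers each, where $N \ge 2$, and let $1 \le k \le |X||Y|$. The kth smallest element of X + Y, and in particular its median, can be found deterministically in O(N log N) worst-case time and O(N) space.*

Proof: Sort X and Y once, and apply the following procedure.

> **SELECT(X, Y, k)**, for sorted lists of lengths m and n, with $1 \le k \le mn$.
>
> 1. If $k \le m$, set $t = -\infty$. Otherwise set $t = \text{SELECT}(Y', X, r)$, where $Y' = (y_2, y_4, \ldots)$ and $r = \lceil (k-m)/2 \rceil$.
> 2. By binary search, split each row $x_i + Y$ into a head of entries $\le t$ and a tail of entries $> t$. Let c be the total length of the heads.
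> 3. If $c \ge k$, return t. Otherwise merge the tails until their $(k-c)$th smallest entry appears, and return it.

We prove by induction on m + n that the procedure is correct, and that the value t of step 1 satisfies

$$\#\{s \in X+Y \mid s < t\} < k \qquad\text{and}\qquad c \ge k - m. \tag{3.1}$$

If $k \le m$, both counts are zero and (3.1) holds. Otherwise

$$0 < (k-m)/2 \le m(n-1)/2 \le m\lfloor n/2 \rfloor,$$

so $1 \le r \le |Y'||X|$ and the recursive call is legitimate. By induction, t is the rth smallest element of $Y' + X = X + Y'$, that is, of the even-numbered columns of our matrix.

In any row, the entries $< t$ form a prefix, and so do the entries $\le t$. A prefix with q entries in even columns has length 2q or 2q + 1. By (2.1), the even columns contain at most r − 1 entries $< t$ and at least r entries $\le t$. Summing over the m rows gives

$$\#\{s \in X+Y \mid s < t\} \le 2(r-1) + m < k, \qquad c \ge 2r \ge k - m,$$

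which is (3.1).

If $c \ge k$, then t is the answer by (2.1) and (3.1). If $c < k$, the heads contain the c smallest sums, so the answer is the $(k-c)$th smallest entry of the tails. This completes the induction.

By (3.1), the merge stops after at most m entries. Hence copying Y′, searching and merging take O((m+n) log N) time and O(m+n) space in each call. The lengths in successive calls are

$$(m,\,n) \;\to\; (\lfloor n/2 \rfloor,\, m) \;\to\; (\lfloor m/2 \rfloor,\, \lfloor n/2 \rfloor) \;\to\; \cdots .$$

Thus m + n never increases and is at least halved by every two calls. Its sum over all calls is at most $2(2N + N + N/2 + \cdots) = 8N$, and both bounds follow. □

Figure 3.1 shows an example with m = n = 4 and k = 8. Here r = 2, and the second smallest entry of the even columns is t = 5. The heads contain c = 4 entries. The merge produces 6, 8, 9, 9, so the median is 9.

| + | 1 | 2 | 6 | 11 |
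|---|---|---|---|---|
| **0** | [1] | [2] | 6 | 11 |
| **3** | [4] | [5] | 9 | 14 |
| **7** | 8 | 9 | 13 | 18 |
| **12** | 13 | 14 | 18 | 23 |

Figure 3.1. The matrix for X = (0, 3, 7, 12) and Y = (1, 2, 6, 11), with the heads in brackets.

Table 3.1 lists what the principal deterministic proofs require. Random pivots also give a simple algorithm [Monahan (84)], but its O(N log N) bound holds only in expectation.

| Proof | Method | Supporting work |
|---|---|---|
| [Shamos (76)], [Johnson (78a)] | Shrink an interval of candidates in each row | Linear-time weighted selection, and a bound on the fraction discarded |
| [Frederickson (84)], see also [de Berg (08)] | Quarter submatrices and discard them from above and below | Two selections per round, and a bound on the surviving submatrices |
| [Mirzaian (85)] | Recurse on alternate rows and columns for two ranks at once | A bound on the gap between the ranks, then listing and selecting among the entries in the gap |
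| [Kaplan (19)] | Discard initial blocks of the rows | Soft heaps [Chazelle (00)] and linear-time selection |
| Theorem 3.1 | Recurse on alternate columns for one rank, interchanging the lists | Inequality (3.1) and an ordinary merge |

Table 3.1. Deterministic Selection in X + Y

The closest of these is [Mirzaian (85)], to which we owe the idea of estimating a rank from a submatrix of alternate entries. That algorithm and the one in [Frederickson (84)] run in O(N) time on presorted lists, a bound we do not claim for SELECT. If O(N log N) is enough, their selection steps can be replaced by sorting. Even then, both must bracket the answer from two sides and bound what lies between. SELECT passes a single number from one level to the next and keeps no set of surviving candidates. It also needs no padding, parity cases or tie-breaking rule.

The other ingredients have precedents as well. Approaching the answer from below by sampling sorted lists occurs in [Frederickson (82)] and [Kaplan (19)]. Refining such a sample with a priority queue is the multisequence selection method of [Varman (91)]. As analyzed in [Rahn (09)], it takes $O(N \log^2 N)$ time on N lists of length N. [Nunkesser (26)] merges rows from a nearby threshold to update a pairwise order statistic in a sliding window. Reducing the two dimensions of a matrix in turn is familiar from [Aggarwal (87)].

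Our contribution is the combination, which we have not seen elsewhere. Its essential feature is the interchange in step 1. Without it, each of about log N levels would have N rows, and we would obtain only $O(N \log^2 N)$. With it, the costs of the levels decrease geometrically, so an ordinary heap is fast enough.

For unsorted input the bound is known to be optimal in comparison-based models. This was shown by Tarjan [Shamos (76), Theorem 3.5] and by [Johnson (78b)]. For completeness we include a proof, which combines Tarjan's use of permuted progressions with the convexity argument of [Dobkin (79)]. A *linear decision tree* branches on the signs (−, 0 or +) of affine functions of the inputs, and returns an affine function of the inputs at each leaf. This covers deterministic algorithms that only add, subtract and compare their data.

**Theorem 3.2** *For $N \ge 2$, a linear decision tree that finds the median of X + Y for all real lists X and Y of length N has depth at least $\log_3 ((N-1)!) = \Omega(N \log N)$.*

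Proof: Put n = N − 1. For each permutation π of $1,\ldots,n$, consider the input

$$X = (0, \pi_1, \ldots, \pi_n), \qquad Y = \left(-1, \ldots, -n,\ \tfrac12 - \lfloor n/2 \rfloor\right).$$

The number of negative sums is

$$(1 + \cdots + n) + \lfloor n/2 \rfloor = \lceil N^2/2 \rceil - 1,$$

and each $\pi_i$ occurs in a sum equal to zero. The median is therefore zero.

Suppose that distinct permutations π and σ reach the same leaf. The inputs reaching a leaf form a convex set on which the output is affine, so the tree returns zero along the whole segment joining the two inputs. Choose i with $\sigma_i < \pi_i$, and move a sufficiently short distance from π toward σ. The negative sums remain negative, and the zero sum containing $\pi_i$ becomes negative. The median is now negative, a contradiction. The tree thus has at least n! leaves, and each node has at most three children. □

## 4. Location and Spread

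Both applications of the theorem in [Shamos (76), Theorems 3.6 and 5.1] follow from a single call to SELECT, with no change to the procedure. Let $Z = (z_1,\ldots,z_N)$ be a sample of $N \ge 2$ real numbers.

**Theorem 4.1** *The Hodges-Lehmann estimator $\frac12\,\mathrm{median}\{z_i + z_j \mid 1 \le i,j \le N\}$ can be evaluated in O(N log N) time and O(N) space.*

Proof: Take X = Y = Z in Theorem 3.1. □

**Theorem 4.2** *For $1 \le k \le \binom N2$, the kth smallest of the distances $|z_i - z_j|$, $i < j$, can be found in O(N log N) time and O(N) space.*

Proof: In ascending order, Z + (−Z) consists of the negatives of the $\binom N2$ distances, then N zeros, then the distances themselves. Select the element of rank $\binom N2 + N + k$. □

## 5. Summary

Selection in X + Y rests on two observations. The even columns of a matrix with m sorted rows determine the rank of any value to within m, and a merge corrects an error of that size cheaply. Since X + Y = Y + X, the two lists can take turns being halved, so the total cost of the corrections is a geometric series. Together these give the O(N log N) worst-case bound for every order statistic.
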